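\documentclass{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\textup{(\alph*)},nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\du}{\,\mathrm{d}}
\newcommand{\Du}{\mathrm{D}}
\newcommand{\J}{\widehat{J}_1}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\SN}{\hat{\mathscr{S}}_N}
\newcommand{\LN}{\hat{\mathscr{L}}_N}
\newcommand{\CN}{\hat{\mathscr{C}}_N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Liminf}{Liminf}
\DeclareMathOperator{\Limsup}{Limsup}

\title{Limits of Monte Carlo Local Solutions for Risk-Neutral Control of the Steady Burgers' Equation}
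\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small
\noindent\textbf{Abstract.}
We study the sample average approximation (SAA) of a risk-neutral tracking problem for the steady Burgers' equation whose random viscosity $\kappa$ need not be bounded away from zero. Global SAA solutions are consistent for every distribution of $\kappa$. For Gaussian forcing, SAA critical points are consistent if $t^{4/3}\log P(\kappa\le t)\to-\infty$ as $t\downarrow0$. If this quantity tends to zero instead, as it does for lognormal viscosity, and the target changes sign, then with probability one every feasible control is a limit of SAA local solutions. This happens even when the risk-neutral problem is smooth and strongly convex. For a class of such problems with white noise forcing, we identify the limit set for every target. For bounded forcing and positive targets, we determine the exact constant in the tail of $\kappa$ at which consistency is lost.

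\medskip
\noindent\textbf{AMS subject classifications.} 65C05, 90C15, 35R60, 90C26, 49M41, 35B25
}

\section{Introduction}
\label{sec:intro}

Optimization problems governed by partial differential equations (PDEs) with random inputs are often solved by the sample average approximation (SAA) method. It replaces the expectation in the objective function by an average over $N$ independent samples. If the PDE is nonlinear, then the SAA problem is in general nonconvex, and numerical methods return local solutions or critical points. It therefore matters whether these points approach critical points of the risk-neutral problem as $N$ grows.

Milz \cite{Milz2022} proved the consistency of SAA optimal values and SAA solutions by confining the solutions to a deterministic compact set. The construction of this set needs a bound on the gradient of the integrand that is uniform in the control and integrable in the random input. For global solutions, gradient bounds can be replaced by weak continuity \cite{MilzSurowiec}. The consistency of critical points was left open in \cite[Sect.~5]{Milz2022} and established in \cite{Milz2023}; see \cite{MilzUlbrich} for sample size estimates and \cite{GeiersbachMilz} for conic constraints. An integrable Lipschitz constant is a standing assumption in \cite{Milz2023}, as it is in the finite dimensional theory \cite{ShapiroXu,TianRoyset2026}.

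One of the examples in \cite[Sect.~4.2]{Milz2022} is the steady Burgers' equation, a common test problem in this field \cite{Kouri2013}. There the viscosity $\kappa$ has a positive lower bound, and the gradient bound grows exponentially as this lower bound decreases. We ask whether exponential growth is an artifact of the estimates and, if it is not, where the SAA local solutions go once the viscosity can be small.

We show that the answer depends on the lower tail of $\kappa$. For Gaussian forcing, the dividing line is $P(\kappa\le t)\approx\exp(-t^{-4/3})$ (Theorem~\ref{thm:main}). For lighter tails, SAA critical points are consistent. For heavier tails, which include lognormal viscosities, and a target that changes sign, the SAA local solutions become dense in the whole feasible set. The global SAA solutions still converge to the solution set. With white noise forcing and sufficient regularization, the risk-neutral objective function $F$ is smooth and strongly convex on a ball, and we compute the limit of the SAA local solutions and critical points for every target (Theorem~\ref{thm:white}). For a positive target, the equation $\nabla F(u)=0$ turns into the pointwise inequality $\nabla F(u)\ge0$. For bounded forcing, as considered in \cite{Milz2022}, and a positive target, the dividing line near a strict local solution is $P(\kappa\le t)\approx\exp(-\Gamma^*/t)$, and we determine $\Gamma^*$ (Theorem~\ref{thm:bounded}).

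The spurious local solutions are created by a few rare samples. The state of such a sample has a shock, which moves a fixed distance under an exponentially small change of the control. The resulting step in the SAA objective function is low, but so steep that it acts as an inequality constraint. The sensitivity of viscous shocks is classical \cite{KreissKreiss} and has been studied for random data in \cite{XiuKarniadakis}. Under the Cole--Hopf transformation \cite{Cole,Hopf,Jauslin}, it corresponds to the instability of the ground state of a double-well Schr\"odinger operator \cite{JonaLasinio,Simon}. We prove the versions we need, which must hold uniformly for potentials that are merely continuous. The main difficulty is that the other samples have steps too, and these may be steeper and point the other way. We control them by averaging a monotone value function over one Gaussian coordinate, a device borrowed from proofs of Wegner estimates \cite{Stollmann}.

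The closest negative results we know concern nonsmooth integrands. Tian and Royset \cite[Cor.~3]{TianRoyset2025} construct a univariate Lipschitz integrand for which a sequence of SAA local solutions converges to a noncritical point. Wang, D\'iaz, and Jiang \cite{WangDiazJiang} show that robust phase retrieval has, with probability bounded away from zero, spurious empirical local solutions near the saddle points of the expectation function. The observation that a rough empirical risk can have many local minima while its expectation is smooth motivates \cite{Jin}, and \cite{Suh} discusses misleading sample averages of gradients for stiff dynamics. In contrast, our integrand is infinitely differentiable and comes from a standard control problem. We are not aware of earlier work that identifies the limit set of the SAA local solutions of such a problem, or the threshold for their consistency, without an integrable Lipschitz constant.

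\subsection*{Outline}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:problem} states the control problem and derives estimates valid for all viscosities. We analyze the state for small viscosities in Section~\ref{sec:small} and prove the main theorem in Section~\ref{sec:limits}. Section~\ref{sec:examples} treats Gaussian random fields, white noise, and bounded forcing. Section~\ref{sec:discussion} lists limitations and open questions.

\section{Notation and Preliminaries}
\label{sec:notation}

The control space is $U=L^2(0,1)$, with inner product $(\cdot,\cdot)$, norm $\|\cdot\|$, and closed balls $\bar B_\varepsilon(u)$. Real numbers are identified with constant functions. Let $X=\{V\in C[0,1]: V(0)=0\}$ with the maximum norm $\|\cdot\|_\infty$, and define $T:U\to X$ by $(Tu)(x)=\int_0^xu$. We have
\begin{equation}
\label{eq:hoelder}
|(Tu)(x)-(Tu)(x')|\le|x-x'|^{1/2}\|u\|.
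\end{equation}
The operator $T$ is injective, maps weakly convergent sequences to convergent ones, and maps closed balls onto compact sets.

For subsets of $U$, we put $\mathbb D(A,A')=\sup_{u\in A}\dist(u,A')$, with $\mathbb D(\emptyset,A')=0$, and
\[
\Liminf A_N=\{u:\dist(u,A_N)\to0\},\qquad
\Limsup A_N=\{u:\liminf\dist(u,A_N)=0\}.
\]
Both limits are closed. Random elements are defined on a complete probability space $(\Omega,\mathcal F,P)$, and w.p.~1 stands for ``with probability one.'' The strong law of large numbers holds for independent, identically distributed, Bochner integrable random elements of a separable Banach space \cite[Cor.~7.10]{LedouxTalagrand}.

Let $W$ be a centered Gaussian random element of $X$ with Cameron--Martin space $\cH$. We use the following facts \cite[Chaps.~2 and 3]{Bogachev}. By Fernique's theorem, $\E[\exp(\delta\|W\|_\infty^2)]<\infty$ for some $\delta>0$. For each $Z\in\cH$, there is a measurable function $\hat Z$ of $W$ with distribution $\mathcal N(0,\|Z\|_\cH^2)$, depending linearly on $Z$, such that
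\begin{equation}
\label{eq:cm}
\E[f(W+Z)]=\E\big[f(W)\exp(\hat Z-\|Z\|_\cH^2/2)\big]
\end{equation}
for all measurable $f\ge0$. If $Z\ne0$, then $W-\hat ZZ/\|Z\|_\cH^2$ is independent of $\hat Z$. Finally, for $\delta>0$,
\begin{equation}
\label{eq:smallball}
P(\|W-Z\|_\infty\le\delta)\ge\exp(-\|Z\|_\cH^2/2)\,P(\|W\|_\infty\le\delta)>0.
\end{equation}

\section{Risk-neutral control of the steady Burgers' equation}
\label{sec:problem}

For $V\in X$ and $\kappa>0$, let $Y(V,\kappa)\in H_0^1(0,1)$ be the weak solution to
\begin{equation}
\label{eq:burgers}
-\kappa y''+yy'=V'\quad\text{in }(0,1),\qquad y(0)=y(1)=0.
\end{equation}
The random input is $\xi=(\kappa,W)$ with values in $\Xi=(0,\infty)\times X$, and the state is $S(u,\xi)=Y(Tu+W,\kappa)$. Thus the right-hand side is $u+b$, where $b=W'$ is the random forcing. Working with $W$ lets us treat both $b\in U$ and white noise. We also write $\xi$ for points of $\Xi$. With $\J(u,\xi)=(1/2)\|S(u,\xi)-y_d\|^2$, the risk-neutral problem is
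\begin{equation}
\label{eq:ocp}
\min_{u\in\Uad}\,F(u)=F_1(u)+(\alpha/2)\|u\|^2,\qquad F_1(u)=\E[\J(u,\xi)].
\end{equation}
Given independent copies $\xi^i=(\kappa^i,W^i)$ of $\xi$, its SAA problem is
\begin{equation}
\label{eq:saa}
\min_{u\in\Uad}\,\hat F_N(u)=\hat F_{1,N}(u)+(\alpha/2)\|u\|^2,\qquad\hat F_{1,N}(u)=\frac1N\sum_{i=1}^N\J(u,\xi^i).
\end{equation}

\begin{assumption}
\label{ass:basic}
\begin{enumerate}
\item The set $\Uad\subset U$ is nonempty, closed, convex, and bounded, $\alpha>0$, and $y_d\in U\setminus\{0\}$.
\item The random elements $\kappa$ and $W$ are independent, and $\E[\|W\|_\infty]<\infty$.
\end{enumerate}
\end{assumption}

Let $\vartheta^*$, $\mathscr S$, and $\mathscr C$ be the optimal value, the solution set, and the set of critical points of \eqref{eq:ocp}. Here $u\in\Uad$ is critical if $F$ is differentiable at $u$ and $(\nabla F(u),v-u)\ge0$ for all $v\in\Uad$. Their counterparts for \eqref{eq:saa} are $\hat\vartheta_N^*$, $\SN$, and $\CN$, and $\LN$ is the set of local solutions to \eqref{eq:saa} with respect to $\|\cdot\|$. Lemma~\ref{lem:state} shows that $\hat F_N$ is smooth, so $\SN\subset\LN\subset\CN$.

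Let $\lambda=\lambda(V,\kappa)$ be the smallest eigenvalue of
\begin{equation}
\label{eq:eigen}
-2\kappa^2\phi''+V\phi=\lambda\phi,\qquad\phi'(0)=\phi'(1)=0,
\end{equation}
and let $\phi>0$ be its eigenfunction with $\|\phi\|=1$. The next lemma collects consequences of the Cole--Hopf transformation. In particular, the uniqueness of the state, which is assumed in \cite[Sect.~4.2]{Milz2022}, holds for every viscosity; cf.\ \cite{KreissKreiss}.

\begin{lemma}
\label{lem:state}
Let $V\in X$ and $\kappa>0$.
\begin{enumerate}
\item Equation \eqref{eq:burgers} has the unique solution $y=-2\kappa\phi'/\phi\in C^1[0,1]$. It satisfies $\|y\|_\infty^2\le4\|V\|_\infty$ and
\begin{equation}
\label{eq:riccati}
2\kappa y'=y^2-2(V-\lambda).
\end{equation}
For $L>0$, we have $Y(V,\kappa)=\sqrt L\,Y(V/L,\kappa/\sqrt L)$ and $\lambda(V,\kappa)=L\lambda(V/L,\kappa/\sqrt L)$.
\item The mapping $Y$ is infinitely differentiable, and for $Z\in X$,
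\begin{equation}
\label{eq:derivative}
\big(\Du_VY(V,\kappa)Z\big)(s)=\int_0^s\!\!\int_s^1\frac{\phi(x)^2\phi(x')^2}{\kappa\,\phi(s)^2}\big(Z(x')-Z(x)\big)\du x'\du x.
\end{equation}
\item The function $u\mapsto(1/2)\|Y(Tu+V,\kappa)\|^2$ is convex and $1$-Lipschitz on $U$.
\item On an interval where $V>\lambda$, the function $y$ has at most one zero. It is positive to the left of such a zero and negative to the right.
\item For $\ell\in(0,1]$, we have $0\le\lambda-\min V\le2\pi^2\kappa^2/\ell^2+\sup_{|x-x'|\le\ell}|V(x)-V(x')|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The eigenvalue $\lambda$ is the minimum of $2\kappa^2\|\varphi'\|^2+\int_0^1V\varphi^2$ over $\varphi\in H^1(0,1)$ with $\|\varphi\|=1$. Testing with a sine arch on an interval of length $\ell$ that contains a minimizer of $V$ gives (e).

(a) A function $y\in H_0^1(0,1)$ solves \eqref{eq:burgers} if and only if \eqref{eq:riccati} holds with some constant $\lambda$, and then $y\in C^1[0,1]$. The substitution $y=-2\kappa\phi'/\phi$ with $\phi>0$ turns this problem into \eqref{eq:eigen}. The smallest eigenvalue is simple and is the only one with a positive eigenfunction. This yields existence and uniqueness. At an interior maximum of $|y|$, we have $y^2=2(V-\lambda)\le4\|V\|_\infty$. The scaling identities follow from \eqref{eq:eigen}.

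(b) Since $\kappa(\phi^2)'=-y\phi^2$, the linearized equation $-\kappa z''+(yz)'=Z'$ with $Z\in U$ is equivalent to $\kappa(\phi^2z)'=\phi^2(\mu-Z)$ for a constant $\mu$. The conditions $z(0)=z(1)=0$ force $\mu=\int_0^1\phi^2Z$, and integration shows that the unique solution is the right-hand side of \eqref{eq:derivative}. Hence the linearization is an isomorphism from $H_0^1(0,1)$ onto its dual, and the implicit function theorem applies.

(c) Integrating \eqref{eq:riccati}, we obtain
\[
(1/2)\|y\|^2=\int_0^1V-\lambda=\max_{\|\varphi\|=1}\Big\{\int_0^1V(1-\varphi^2)-2\kappa^2\|\varphi'\|^2\Big\}.
\]
This is a maximum of affine functions of $V$, and $|\int_0^1(Tu)(1-\varphi^2)|\le\|u\|$ by \eqref{eq:hoelder}.

(d) By \eqref{eq:riccati}, $y'<0$ at each zero of $y$ in such an interval.
\end{proof}

We split the integrand as
\begin{equation}
\label{eq:split}
\J(u,\xi)=(1/2)\|S(u,\xi)\|^2-\chi(u,\xi)+(1/2)\|y_d\|^2,\qquad\chi(u,\xi)=(S(u,\xi),y_d).
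\end{equation}
By Lemma~\ref{lem:state}(c), only $\chi$ can have a large gradient. Define
\[
\Lambda(V,\kappa)=\max_{s\in[0,1]}\frac1{\kappa\,\phi(s)^2}\Big(\int_0^s\phi^2\Big)\Big(\int_s^1\phi^2\Big).
\]
From \eqref{eq:hoelder}, \eqref{eq:derivative}, $\max\phi\ge1$, and $\kappa(\log\phi^2)'=-y$, we get
\begin{equation}
\label{eq:gradient}
\|\nabla_u\J(u,\xi)\|\le1+\|y_d\|\,\Lambda(Tu+W,\kappa),\qquad
\Lambda(V,\kappa)\le\kappa^{-1}\exp\big(2\|V\|_\infty^{1/2}/\kappa\big).
\end{equation}

With these estimates, the consistency arguments of \cite{Milz2022,Milz2023,MilzSurowiec} take the following form.

\begin{lemma}
\label{lem:consistency}
Let Assumption~\ref{ass:basic} hold.
\begin{enumerate}
\item The function $F_1$ is finite and weakly sequentially continuous, and w.p.~1, $\hat F_N\to F$ uniformly on bounded sets. If $u_n\rightharpoonup u$ and $\limsup F(u_n)\le F(u)$, then $u_n\to u$.
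\item The sets $\mathscr S$ and $\SN$ are nonempty, and w.p.~1, $\hat\vartheta_N^*\to\vartheta^*$ and $\mathbb D(\SN,\mathscr S)\to0$.
\item Let $B$ be a closed ball. If $\E[\sup_{u\in B'}\|\nabla_u\J(u,\xi)\|]<\infty$ for a larger concentric ball $B'$, then $F$ is continuously differentiable near $B$ and $\mathbb D(\CN\cap B,\mathscr C\cap B)\to0$ w.p.~1.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The integrand is a continuous function of $(Tu,\xi)$, and $\J(u,\xi)\le4\|u\|+4\|W\|_\infty+\|y_d\|^2$. For each closed ball $B$, it therefore defines an integrable random element of $C(T(B))$. Its expectation is continuous on $T(B)$, and the law of large numbers gives uniform convergence. In the last assertion, $F_1(u_n)\to F_1(u)$ implies $\limsup\|u_n\|\le\|u\|$, and hence $u_n\to u$.

(b) The objective functions are weakly lower semicontinuous on the weakly compact set $\Uad$, so solutions exist. Uniform convergence yields $\hat\vartheta_N^*\to\vartheta^*$ and $F(u_N)\to\vartheta^*$ for all $u_N\in\SN$. By (a), each weakly convergent subsequence of $(u_N)$ converges strongly to a point of $\mathscr S$.

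(c) By dominated convergence, $F_1$ is continuously differentiable near $B$ with $\nabla F_1=\E[\nabla_u\J(\cdot,\xi)]$. The gradient $\nabla_u\J$ is also a continuous function of $(Tu,\xi)$. Hence the law of large numbers in $C(T(B);U)$ shows that w.p.~1, $\nabla\hat F_{1,N}(u_N)\to\nabla F_1(u)$ whenever $B\ni u_N\rightharpoonup u$ along a subsequence. If $u_N\in\CN$, then $u_N$ is the projection of $-\nabla\hat F_{1,N}(u_N)/\alpha$ onto $\Uad$. Thus $u_N\to u$ and $u\in\mathscr C\cap B$.
\end{proof}

\subsection{Small viscosities}
\label{sec:small}

For $V^0\in X$, let $x_1\le x_2$ be its smallest and largest global minimizers, and put
\[
p=\sqrt{2(V^0-\min V^0)},\qquad\Gamma(V^0)=\frac12\int_{x_1}^{x_2}p.
\]
We call $V^0$ a \emph{double well} if it has exactly two global minimizers. In this case, for $s\in[x_1,x_2]$, the inviscid state with a shock at $s$ is
\[
y^s=p\quad\text{on }(x_1,s)\cup(x_2,1),\qquad y^s=-p\quad\text{on }(0,x_1)\cup(s,x_2).
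\]

\begin{lemma}
\label{lem:inviscid}
Let $V_n\to V^0$ in $X$, $\kappa_n\to0$, and $y_n=Y(V_n,\kappa_n)$.
\begin{enumerate}
\item We have $\limsup\kappa_n\log\Lambda(V_n,\kappa_n)\le\Gamma(V^0)$.
\item If $V^0$ is a double well, then a subsequence of $(y_n)$ converges in $U$ to some $y^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\lambda_n,\phi_n)$ be the associated eigenpairs. By Lemma~\ref{lem:state}(e), $2(V_n-\lambda_n)\to p^2$ uniformly. Let $\delta>0$ and choose $\bar p\in C^1[0,1]$ with $p+\delta\le\bar p\le p+2\delta$. If $y_n-\bar p$ or $-y_n-\bar p$ has a nonnegative maximum, then it is attained in $(0,1)$, and there \eqref{eq:riccati} gives
\[
2\kappa_n|\bar p'|\ge\bar p^2-2(V_n-\lambda_n)\ge\delta^2-o(1).
\]
This is impossible for large $n$. Hence $|y_n|\le p+o(1)$ uniformly. Moreover, Lemma~\ref{lem:state}(d) and $y_n(0)=y_n(1)=0$ show that for each $\delta>0$ and all large $n$,
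\begin{equation}
\label{eq:signs}
y_n\le0\quad\text{on }[0,x_1-\delta],\qquad y_n\ge0\quad\text{on }[x_2+\delta,1].
\end{equation}

(a) Choose $c\in[x_1,x_2]$ with $\int_{x_1}^cp=\Gamma(V^0)$. By the above bounds, $\int_x^sy_n\le\Gamma(V^0)+o(1)$ uniformly in $x\le s\le c$. Therefore, for $s\le c$,
\[
\frac1{\phi_n(s)^2}\int_0^s\phi_n^2=\int_0^s\exp\Big(\frac1{\kappa_n}\int_x^sy_n\Big)\du x\le\exp\Big(\frac{\Gamma(V^0)+o(1)}{\kappa_n}\Big).
\]
For $s\ge c$, the same bound holds for $\phi_n(s)^{-2}\int_s^1\phi_n^2$. In each case the other integral in the definition of $\Lambda$ is at most one.

(b) We have $\|y_n\|^2=2\int_0^1(V_n-\lambda_n)\to\|p\|^2$. Together with $|y_n|\le p+o(1)$, this gives $|y_n|\to p$ in $U$. Let $\delta_n\to0$ slowly enough. By Lemma~\ref{lem:state}(d), there is $s_n\in[x_1,x_2]$ such that, within $[x_1+\delta_n,x_2-\delta_n]$, the function $y_n$ is positive to the left of $s_n$ and negative to the right. We pass to a subsequence with $s_n\to s$ and use \eqref{eq:signs}.
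\end{proof}

Fix a double well $V^0$, a sign $\sigma\in\{-1,1\}$, a point $c\in(x_1,x_2)$, and a function $Q\in T(U)$ with $Q'\ge1$. We define
\[
g(V,\kappa)=\sigma\int_{x_1}^{x_2}\big(Y(V,\kappa)-y^c\big),\qquad
\Delta(V)=\sigma\Big(\min_{[c,1]}V-\min_{[0,c]}V\Big).
\]
The sign of $g$ records on which side of $c$ the shock lies, and $\Delta$ compares the depths of the two wells. The function $\Delta$ is positively homogeneous and $2$-Lipschitz on $X$. Since $Q$ is strictly increasing and $V^0(x_1)=V^0(x_2)=\min V^0$,
\begin{equation}
\label{eq:tilt}
t\,\Delta(V^0+\sigma tQ)>0\quad\text{for all }t\ne0.
\end{equation}
The next lemma describes the location, width, and height of the step in $\chi$.

\begin{lemma}
\label{lem:step}
Let $0<a<\min\{\int_{x_1}^cp,\int_c^{x_2}p\}$, and suppose that
\begin{equation}
\label{eq:orientation}
\int_c^sp\,y_d>0\quad\text{for all }s\in[x_1,x_2]\text{ with }\sigma(s-c)>0.
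\end{equation}
Then there exist $\delta,\beta>0$ such that the following assertions hold. In \textup{(b)} and \textup{(c)}, $\kappa\le\delta$, and $V$ and $\tilde V$ lie within distance $\delta$ of $V^0$.
\begin{enumerate}
\item For all $V\in X$ and $\kappa>0$, the function $t\mapsto g(V+\sigma tQ,\kappa)$ is nondecreasing on $\mathbb R$.
\item If $|\Delta(V)|>\lambda(V,\kappa)-\min V$, then $g(V,\kappa)\Delta(V)>0$.
\item If $g(V,\kappa)=0$ and $g(\tilde V-\sigma\eu^{-a/\kappa}Q,\kappa)\ge0$, then $(Y(\tilde V,\kappa)-Y(V,\kappa),y_d)\ge\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:derivative}. We prove the other parts by contradiction, using sequences that tend to $(V^0,0)$. By Lemma~\ref{lem:inviscid}(b), we may assume that the states $y_n$ along each such sequence converge to some $y^s$. Then
\begin{equation}
\label{eq:limits}
g\to2\sigma\int_c^sp,\qquad(y_n-y^c,y_d)\to2\int_c^sp\,y_d.
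\end{equation}

(b) If $\sigma\Delta(V_n)>\lambda_n-\min V_n$, then $V_n>\lambda_n$ on $[c,1]$. By Lemma~\ref{lem:state}(d), $y_n\ge0$ on $[c,1]$. Hence $s=x_2$, and $\sigma g(V_n,\kappa_n)>0$ for large $n$. In the same way, $-\sigma\Delta(V_n)>\lambda_n-\min V_n$ leads to $s=x_1$ and $\sigma g(V_n,\kappa_n)<0$. Thus (b) cannot fail along such a sequence.

(c) Suppose that $V_n$, $\tilde V_n$, and $\kappa_n$ violate (c) with $\delta=\beta=1/n$. By \eqref{eq:limits} and (a), $Y(V_n,\kappa_n)\to y^c$ and $Y(\tilde V_n,\kappa_n)\to y^s$, where $\sigma(s-c)\ge0$ and $\int_c^sp\,y_d\le0$. Condition \eqref{eq:orientation} forces $s=c$, so $g(\tilde V_n,\kappa_n)\to0$. The mean value theorem provides $\bar V_n$ on the segment from $\tilde V_n-\sigma\eu^{-a/\kappa_n}Q$ to $\tilde V_n$ such that, for large $n$,
\begin{equation}
\label{eq:slope}
G_n:=\int_{x_1}^{x_2}\Du_VY(\bar V_n,\kappa_n)Q\le\eu^{a/\kappa_n}.
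\end{equation}
We have $\bar V_n\to V^0$ and $0\le g(\bar V_n,\kappa_n)\le g(\tilde V_n,\kappa_n)$. Hence $Y(\bar V_n,\kappa_n)\to y^c$.

Let $\phi_n$ be the eigenfunction for $(\bar V_n,\kappa_n)$ and let $\Psi_n=-2\kappa_n\log\phi_n$. The derivatives $\Psi_n'=Y(\bar V_n,\kappa_n)$ are uniformly bounded and $\int_0^1\eu^{-\Psi_n/\kappa_n}=1$. Hence $\kappa_n\log\kappa_n-O(\kappa_n)\le\min\Psi_n\le0$. It follows that $\Psi_n$ converges uniformly to the function $\Psi$ with $\Psi'=y^c$ and $\min\Psi=0$. By the signs of $y^c$, we have $\min\{\Psi(x_1),\Psi(x_2)\}=0$. Formula \eqref{eq:derivative} and $Q'\ge1$ give
\[
G_n\ge\int_{x_1}^{x_2}\!\!\int_0^s\!\!\int_s^1\frac{x'-x}{\kappa_n}\exp\Big(\frac{\Psi_n(s)-\Psi_n(x)-\Psi_n(x')}{\kappa_n}\Big)\du x'\du x\du s.
\]
Restricting $(x,s,x')$ to small neighborhoods of $(x_1,c,x_2)$, we find that
\[
\liminf\kappa_n\log G_n\ge\Psi(c)-\Psi(x_1)-\Psi(x_2)=\min\Big\{\int_{x_1}^cp,\int_c^{x_2}p\Big\}>a.
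\]
This contradicts \eqref{eq:slope}.
\end{proof}

\subsection{Limits of SAA local solutions}
\label{sec:limits}

We now consider nondegenerate Gaussian forcing. Section~\ref{sec:examples} verifies the next assumption for common models.

\begin{assumption}
\label{ass:gauss}
The random element $W$ is centered Gaussian. The Lipschitz functions in its Cameron--Martin space $\cH$ are dense in $X$, and $\cH$ contains a function $Q\in T(U)$ with $Q'\ge1$.
\end{assumption}

Let $\sigma\in\{-1,1\}$ and let $I\subset(0,1)$ be an open interval. We call $(\sigma,I)$ \emph{admissible} if $\sigma y_d>0$ on a subset of $I$ with positive measure. We define the closed convex cone
\[
\cK=\Big\{h\in U:\ \sigma\int_Ih\ge0\text{ for all admissible }(\sigma,I)\Big\}
\]
and the set
\[
\mathscr P=\{\bar u\in\Uad:\ \bar u\text{ is a strict local minimizer of }F\text{ on }\Uad\cap(\bar u+\cK)\}.
\]
If $y_d>0$ almost everywhere, then $\cK=\{h\in U:h\ge0\}$. We say that $y_d$ \emph{changes sign} if there is $x_0\in(0,1)$ such that $\{y_d>0\}$ and $\{y_d<0\}$ both have positive measure in every neighborhood of $x_0$. In this case, each $h\in\cK$ satisfies $(Th)(x)=(Th)(x')$ for all $x<x_0<x'$. Hence $\cK=\{0\}$ and $\mathscr P=\Uad$.

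\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:basic} and \ref{ass:gauss} hold.
\begin{enumerate}
\item If $t^{4/3}\log P(\kappa\le t)\to-\infty$ as $t\downarrow0$, then $F$ is continuously differentiable and $\mathbb D(\CN,\mathscr C)\to0$ w.p.~1.
\item If
\begin{equation}
\label{eq:heavy}
t^{4/3}\log P(\kappa\le t)\to0\quad\text{as }t\downarrow0,
\end{equation}
then $\mathscr P\subset\Liminf\LN$ w.p.~1. If, in addition, $y_d$ changes sign, then $\Liminf\LN=\Uad$ w.p.~1.
\end{enumerate}
\end{theorem}

The proof of part (b) rests on two lemmas. For both, we fix $\bar u\in\mathscr P$ and $\varepsilon>0$ so small that $\bar u$ is the only minimizer of $F$ on $B\cap(\bar u+\cK)$, where $B=\Uad\cap\bar B_\varepsilon(\bar u)$. The first lemma replaces $\cK$ by finitely many relaxed inequalities.

\begin{lemma}
\label{lem:finite}
If Assumption~\ref{ass:basic} holds, then there exist $\nu>0$ and admissible pairs $(\sigma_k,I_k)$, $1\le k\le q$, such that $\|u-\bar u\|<\varepsilon$ for each $u\in B$ with
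\[
F(u)\le F(\bar u)+\nu\qquad\text{and}\qquad\sigma_k\int_{I_k}(u-\bar u)\ge-\nu,\quad1\le k\le q.
\]
\end{lemma}

\begin{proof}
Enlarging an interval preserves admissibility. Hence the admissible pairs with rational endpoints define the same cone $\cK$. We enumerate them. If the assertion fails, then for each $n$ there is $u_n\in B$ with $\|u_n-\bar u\|=\varepsilon$ that satisfies the inequalities with $q=n$ and $\nu=1/n$. A subsequence converges weakly to some $u\in B\cap(\bar u+\cK)$ with $F(u)\le F(\bar u)$. Thus $u=\bar u$. By Lemma~\ref{lem:consistency}(a), the convergence is strong, a contradiction.
\end{proof}

The second lemma shows that each of these inequalities is enforced by samples that are not too rare.

\begin{lemma}
\label{lem:rare}
Let Assumptions~\ref{ass:basic} and \ref{ass:gauss} and condition \eqref{eq:heavy} hold. Let $(\sigma,I)$ be admissible, $\nu>0$, $q\in\mathbb N$, and $\tau_N=N^{-q-3}$. For $\xi=(\kappa,W)\in\Xi$, write $\xi_t=(\kappa,W+\sigma tQ)$. For all large $N$, there exist a Borel set $A_N\subset\Xi$ with $P(\xi\in A_N)\ge N^{-1/2}$ and a function $g_N:U\times\Xi\to\mathbb R$ with the following properties.
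\begin{enumerate}
\item The value $g_N(u,\xi)$ depends continuously on $(Tu,\xi)$, and $t\mapsto g_N(u,\xi_t)$ is nondecreasing.
\item If $\xi\in A_N$, then $g_N(\bar u,\xi)>0$, and $\sigma\int_I(u-\bar u)\ge-\nu$ for all $u\in B$ with $g_N(u,\xi)\ge0$.
\item If $\xi\in A_N$, $u,\tilde u\in B$, $g_N(u,\xi)=0$, and $g_N(\tilde u,\xi_{-\tau_N})\ge0$, then $\J(\tilde u,\xi)\le\J(u,\xi)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
First, we choose a double well. Let $I=(x_1,x_2)$. By approximating the indicator function of $I\cap\{\sigma y_d>0\}$ in $U$, we find a continuous $p\ge0$ on $[0,1]$ that vanishes exactly at $x_1$ and $x_2$ and satisfies $\sigma\int_Ip\,y_d>0$. Let $V^0=(p^2-p(0)^2)/2$. Among the points $c\in I$ with $\int_{x_1}^cp\,y_d=(1/2)\int_Ip\,y_d$, take the largest if $\sigma=1$ and the smallest if $\sigma=-1$. Then \eqref{eq:orientation} holds. Let $g$, $\Delta$, $a$, $\delta$, and $\beta$ be as in Lemma~\ref{lem:step}.

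Put $v=\bar u-\sigma\nu/(2|I|)$, and choose $\rho>0$ with $\sqrt\rho\,\|u-v\|\le\nu/16$ for all $u\in B$. After decreasing $\delta$, each $V$ with $\|V-V^0\|_\infty\le\delta$ has all its minimizers over $[0,c]$ within distance $\rho$ of $x_1$, and all its minimizers over $[c,1]$ within distance $\rho$ of $x_2$. By \eqref{eq:tilt}, $\Delta$ takes both signs on the open ball with radius $\delta/2$ about $V^0$. The Lipschitz functions in $\cH$ form a dense convex subset of this ball. Hence one of them, $V^1$, satisfies $\Delta(V^1)=0$.

Next, we define $A_N$ and $g_N$. Choose $Z\in\cH$ with $\|Z-Tv\|_\infty\le\nu/64$ and $\theta>0$ with $\theta\|V^1\|_\cH\le1/2$. Let
\begin{gather*}
L=\theta(\log N)^{1/2},\qquad t_N=\frac{a\sqrt\theta}{q+4}(\log N)^{-3/4},\\
A_N=\{(\kappa,W):\kappa\le t_N,\ \|W-LV^1+Z\|_\infty\le\nu/64\},\\
g_N(u,\xi)=g\big((Tu+W)/L,\kappa/\sqrt L\big).
\end{gather*}
By \eqref{eq:smallball}, the condition on $W$ has probability at least a positive constant times $\exp(-L^2\|V^1\|_\cH^2)\ge N^{-1/4}$. By \eqref{eq:heavy}, $P(\kappa\le t_N)=N^{-o(1)}$. Independence gives $P(\xi\in A_N)\ge N^{-1/2}$ for large $N$. Part (a) follows from Lemmas~\ref{lem:state}(b) and \ref{lem:step}(a).

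We prove (b). For $\xi\in A_N$ and $u\in B$, we have
\[
V:=Tu+W=LV^1+T(u-v)+\tilde W\quad\text{with}\quad\|\tilde W\|_\infty\le\nu/32.
\]
The following statements hold for large $N$, uniformly in such $\xi$ and $u$. We have $\kappa/\sqrt L\le\delta$, and $V/L$ and $V^1+T(u-v)/L$ lie within distance $\delta$ of $V^0$. We evaluate $LV^1+T(u-v)$ at its own minimizer over $[0,c]$ and at that of $V^1$. By \eqref{eq:hoelder} and the choice of $\rho$,
\[
\Big|\min_{[0,c]}\big(LV^1+T(u-v)\big)-L\min_{[0,c]}V^1-\big(T(u-v)\big)(x_1)\Big|\le\nu/16.
\]
The same holds on $[c,1]$ with $x_2$ in place of $x_1$. Since $\Delta(V^1)=0$ and $\sigma\int_I(\bar u-v)=\nu/2$,
\[
\Big|\Delta(V)-\nu/2-\sigma\int_I(u-\bar u)\Big|\le\nu/8+\nu/16<\nu/4.
\]
For $\ell=(\log N)^{-5/8}$, we have $t_N/\ell\to0$ and $L\ell\to0$. As $V^1$ is Lipschitz, Lemma~\ref{lem:state}(e) yields $\lambda(V,\kappa)-\min V\le\nu/16+o(1)<\nu/4$. By the scaling in Lemma~\ref{lem:state}(a) and by Lemma~\ref{lem:step}(b), $g_N(u,\xi)$ has the sign of $\Delta(V)$ whenever $|\Delta(V)|\ge\nu/4$. This proves (b), because $\Delta(V)>\nu/4$ if $u=\bar u$, and $\Delta(V)<-\nu/4$ if $\sigma\int_I(u-\bar u)<-\nu$.

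It remains to prove (c). For $\kappa\le t_N$ and large $N$, we have $\exp(-a\sqrt L/\kappa)\le N^{-q-4}\le\tau_N/L$. By Lemma~\ref{lem:step}(a), we can apply Lemma~\ref{lem:step}(c) to $(Tu+W)/L$, $(T\tilde u+W)/L$, and $\kappa/\sqrt L$. After rescaling, it gives $\chi(\tilde u,\xi)-\chi(u,\xi)\ge\beta\sqrt L$. By \eqref{eq:split} and Lemma~\ref{lem:state}(c), $\J(\tilde u,\xi)-\J(u,\xi)\le2\varepsilon-\beta\sqrt L\le-1$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The hypothesis implies $\E[\exp(C\kappa^{-4/3})]<\infty$ for every $C>0$. Let $R,\delta>0$. By \eqref{eq:gradient} and Young's inequality with exponents $4$ and $4/3$, there is $C>0$ such that
\[
\sup_{\|u\|\le R}\Lambda(Tu+W,\kappa)\le\exp\Big(\frac{1+2(R+\|W\|_\infty)^{1/2}}\kappa\Big)\le C\exp\big(\delta\|W\|_\infty^2+C\kappa^{-4/3}\big).
\]
For small $\delta$, the right-hand side is integrable by independence and Fernique's theorem. Hence Lemma~\ref{lem:consistency}(c) applies to every ball.

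(b) Let $\bar u$, $\varepsilon$, and $B$ be as above. We show that w.p.~1, $\LN\cap B\ne\emptyset$ for all large $N$. The assertion then follows by letting $\bar u$ range over a countable dense subset of $\mathscr P$ and $\varepsilon$ over a null sequence. Take $\nu$, $q$, and $(\sigma_k,I_k)$ from Lemma~\ref{lem:finite}. Let $A_N^k$ and $g_N^k$ be given by Lemma~\ref{lem:rare} for $(\sigma_k,I_k)$.

First, we exclude some unlikely events. Fix distinct indices $i_1,\dots,i_q\le N$ and $k\le q$. We write $W^{i_k}=W_0+\sigma_k\eta Q$, where $\eta\sim\mathcal N(0,\|Q\|_\cH^{-2})$ is independent of the collection formed by $W_0$, $\kappa^{i_k}$, and the other samples. Let $M=F(\bar u)+\nu$, and for $t\in\mathbb R$ define
\begin{gather*}
B(t)=\big\{u\in B:\ g_N^k\big(u,(\kappa^{i_k},W_0+\sigma_ktQ)\big)\ge0,\ \ g_N^l(u,\xi^{i_l})\ge0\text{ for }l\ne k\big\},\\
\tilde F=\hat F_N-\J(\cdot,\xi^{i_k})/N,\qquad w(t)=\min\Big\{M,\inf_{u\in B(t)}\tilde F(u)\Big\}.
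\end{gather*}
The function $w$ does not depend on $\eta$. Since $B$ is weakly compact, $w(t)$ is jointly lower semicontinuous, and hence measurable, in $t$ and the remaining data. By Lemma~\ref{lem:rare}(a), $B(t)$ grows with $t$. Thus $w$ is nonincreasing with values in $[0,M]$, which implies
\[
\int_{\mathbb R}\big(w(t-\tau_N)-w(t)\big)\du t\le M\tau_N.
\]
The density of $\eta$ is at most $\|Q\|_\cH$. By Markov's inequality, the estimate
\begin{equation}
\label{eq:flat}
w(\eta-\tau_N)-w(\eta)<1/N
\end{equation}
fails with probability at most $\|Q\|_\cH MN\tau_N$. There are at most $qN^q$ choices of $(i_1,\dots,i_q,k)$. So the probability that \eqref{eq:flat} fails for one of them is $O(N^{-2})$.

Next, take $q$ disjoint blocks of $\lfloor N/q\rfloor$ indices in $\{1,\dots,N\}$. The $k$th block contains no sample in $A_N^k$ with probability at most $\exp(-\lfloor N/q\rfloor N^{-1/2})$. By the Borel--Cantelli lemma and Lemma~\ref{lem:consistency}(a), the following holds w.p.~1 for all large $N$:
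\begin{itemize}[nosep]
\item \eqref{eq:flat} is valid for every choice of $(i_1,\dots,i_q,k)$;
\item there are distinct $i_1,\dots,i_q\le N$ with $\xi^{i_k}\in A_N^k$ for all $k$;
\item $\sup_B|\hat F_N-F|\le\nu/2$ and $1/N\le\nu/2$.
\end{itemize}
Fix such $N$ and such indices. The set
\[
B_N=\{u\in B:\ g_N^k(u,\xi^{i_k})\ge0,\ 1\le k\le q\}
\]
is weakly compact and contains $\bar u$. Let $u_N$ minimize $\hat F_N$ over $B_N$. Then $\hat F_N(u_N)\le M-\nu/2$ and $F(u_N)\le M$. Lemmas~\ref{lem:rare}(b) and \ref{lem:finite} give $\|u_N-\bar u\|<\varepsilon$.

Suppose that $g_N^k(u_N,\xi^{i_k})=0$ for some $k$. With the above notation, $B(\eta-\tau_N)\subset B(\eta)=B_N$. Each $\tilde u\in B(\eta-\tau_N)$ therefore satisfies $\hat F_N(\tilde u)\ge\hat F_N(u_N)$, while $\J(\tilde u,\xi^{i_k})\le\J(u_N,\xi^{i_k})-1$ by Lemma~\ref{lem:rare}(c). Hence $\tilde F(\tilde u)\ge\tilde F(u_N)+1/N$. We also have $M\ge\tilde F(u_N)+1/N$. It follows that
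\[
w(\eta-\tau_N)\ge\tilde F(u_N)+1/N\ge w(\eta)+1/N,
\]
contradicting \eqref{eq:flat}. So all $q$ inequalities defining $B_N$ are strict at $u_N$. Thus $B_N$ is a neighborhood of $u_N$ relative to $\Uad$, and $u_N\in\LN$.
\end{proof}

\section{Examples}
\label{sec:examples}

We consider three models for the forcing. Assumption~\ref{ass:basic} is in force throughout this section.

\subsection{Gaussian random fields}
\label{sec:fields}

Let $W=Tb$, where $b$ is a centered Gaussian field on $[0,1]$ with Mat\'ern or squared exponential covariance kernel $k$. The reproducing kernel Hilbert space of $k$ consists of continuous functions, is dense in $U$, and contains the positive function $k(\cdot,0)$. Its image under $T$ is $\cH$. Hence Assumption~\ref{ass:gauss} holds.

If $P(\kappa\le t)=\exp(-t^{-m})$, then Theorem~\ref{thm:main}(a) applies for $m>4/3$ and Theorem~\ref{thm:main}(b) for $0<m<4/3$. Condition \eqref{eq:heavy} also holds if $\kappa$ is uniform on $(0,1)$ or lognormal, although a lognormal $\kappa$ has negative moments of all orders. For instance, let $\kappa$ be lognormal and $y_d(x)=\sin(2\pi x)$. Then, for every $\alpha>0$, w.p.~1,
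\[
\mathbb D(\SN,\mathscr S)\to0\qquad\text{and}\qquad\Liminf\LN=\Uad.
\]
Unless $\Uad$ is compact, no compact set eventually contains the SAA local solutions. So the compact sets constructed in \cite{Milz2022} have no counterpart for local solutions in this example.

\subsection{White noise forcing}
\label{sec:white}

Let $W$ be $\varsigma>0$ times a standard Brownian motion. Then $\cH=T(U)$ with $\|Th\|_\cH=\|h\|/\varsigma$, and Assumption~\ref{ass:gauss} holds. Here the inclusion in Theorem~\ref{thm:main}(b) can be sharpened to an equality.

\begin{theorem}
\label{thm:white}
Let $\Uad=\bar B_R(0)$ with $R>0$, and let $\alpha>3\varsigma^{-2}\|y_d\|(R+2\varsigma)^{1/2}$. Then $F$ is infinitely differentiable and strongly convex on $\Uad$, so $\mathscr C=\mathscr S$ is a singleton. If \eqref{eq:heavy} holds, then w.p.~1, the inner and outer limits of both $\LN$ and $\CN$ equal
\[
\mathscr D=\{u\in\Uad:\ (\nabla F(u),h)\ge0\text{ for all }h\in\cK\text{ with }u+h\in\Uad\}.
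\]
\end{theorem}

Thus $\mathscr D=\Uad$ if $y_d$ changes sign. If $y_d>0$, for example $y_d=1$, then an interior point $u$ of $\Uad$ is a limit of SAA local solutions if and only if $\nabla F(u)\ge0$ almost everywhere.

\begin{proof}
By \eqref{eq:cm}, $F_1(u)=\E[\J(0,\xi)\exp(\widehat{Tu}-\|Tu\|_\cH^2/2)]$. The first factor is square integrable, and the second is an infinitely differentiable mapping from $U$ to $L^2(\Omega)$. Hence $F$ is infinitely differentiable, and so is $\bar\chi=\E[\chi(\cdot,\xi)]$. Let $u\in\Uad$, $h\in U$, and $Z=Th$. We apply \eqref{eq:cm} to $\bar\chi(u+th)$ and differentiate twice at $t=0$. This gives
\[
|\Du^2\bar\chi(u)[h,h]|=\big|\E[\chi(u,\xi)(\hat Z^2-\|Z\|_\cH^2)]\big|
\le\sqrt2\,\varsigma^{-2}\|h\|^2\|y_d\|\,\E[\|S(u,\xi)\|^2]^{1/2}.
\]
Lemma~\ref{lem:state}(a) and $\E[\|W\|_\infty]\le2\varsigma$ yield $\E[\|S(u,\xi)\|^2]\le4(R+2\varsigma)$. Strong convexity now follows from \eqref{eq:split} and Lemma~\ref{lem:state}(c). It implies $\mathscr D\subset\mathscr P$. In view of Theorem~\ref{thm:main}(b) and $\LN\subset\CN$, it remains to show that $\Limsup\CN\subset\mathscr D$ w.p.~1.

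Let $h\in\cK$. If $s$ is a density point of $\{\sigma y_d>0\}$, then $\sigma\int_x^{x'}h\ge0$ for all $x<s<x'$. By \eqref{eq:derivative}, $y_d\,\Du_uS(u,\xi)h\ge0$ almost everywhere. Therefore
\begin{equation}
\label{eq:monotone}
\Du_u\chi(u,\xi)h\ge0\quad\text{for all }(u,\xi)\in U\times\Xi.
\end{equation}
Fix $u\in U$, let $Z=Th$, and put $\varphi(t)=\E[\Du_u\chi(u+th,\xi)h]\in[0,\infty]$. By Tonelli's theorem, $\int_0^t\varphi=\bar\chi(u+th)-\bar\chi(u)$ for all $t\in\mathbb R$, so $\varphi$ is finite almost everywhere. By \eqref{eq:cm},
\[
\varphi(t)\exp(t^2\|Z\|_\cH^2/2)=\E\big[\eu^{t\hat Z}\,\Du_u\chi(u,\xi)h\big].
\]
The right-hand side is convex in $t$. Hence $\varphi$ is finite and continuous on $\mathbb R$, and
\begin{equation}
\label{eq:unbiased}
\E[\Du_u\chi(u,\xi)h]=\Du\bar\chi(u)h.
\end{equation}

For $n\in\mathbb N$, let $\Xi_n=\{(\kappa,W):\kappa\ge1/n,\ \|W\|_\infty\le n\}$ and
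\[
j_n(u,\xi)=(1/2)\|S(u,\xi)\|^2-1_{\Xi_n}(\xi)\chi(u,\xi).
\]
By Lemma~\ref{lem:state}(c) and the bound on $\Lambda$ in \eqref{eq:gradient}, $\nabla_uj_n$ is bounded on $\Uad\times\Xi$. As in Lemma~\ref{lem:consistency}(c), w.p.~1 and for every $n$, its sample averages converge uniformly on $\Uad$ to its expectation, which is continuous. Fix such an outcome, and let $\CN\ni u_N\to u$ along a subsequence. Let $h\in\cK\setminus\{0\}$ with $u+h\in\Uad$. Then $u+h/2$ is an interior point of the ball $\Uad$, so $u_N+h/2\in\Uad$ for large $N$. Criticality and \eqref{eq:monotone} give
\[
0\le(\nabla\hat F_N(u_N),h)\le\alpha(u_N,h)+\frac1N\sum_{i=1}^N(\nabla_uj_n(u_N,\xi^i),h).
\]
We let $N\to\infty$ and then $n\to\infty$. Using Lemma~\ref{lem:state}(c), monotone convergence, and \eqref{eq:unbiased}, we obtain $(\nabla F(u),h)\ge0$. Hence $u\in\mathscr D$.
\end{proof}

The proof of \eqref{eq:unbiased} also applies to the positive and negative parts of $y_d$ and of any $h\in U$. So for fixed $u$ and $h$, $(\nabla\hat F_N(u),h)$ is an unbiased and strongly consistent estimator of $(\nabla F(u),h)$. It is only uniformity in $u$ that fails.

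\subsection{Bounded forcing}
\label{sec:bounded}

We return to the bounded forcing of \cite[Sect.~4.2]{Milz2022}, but without a positive lower bound on the viscosity. We impose the following conditions.
\begin{itemize}[nosep]
\item $W=Tb$, and the distribution of $b$ on $U$ has support $\bar B_r(0)$ with $r>0$.
\item The limit $\gamma=-\lim_{t\downarrow0}t\log P(\kappa\le t)$ exists in $[0,\infty]$.
\item $y_d>0$ almost everywhere.
\item $u^*$ is a strict local solution to \eqref{eq:ocp} in the interior of $\Uad$, and $\|u^*\|<r$.
\end{itemize}
We define
\[
\Gamma^*=\sup\{\Gamma(Tf):f\in\bar B_r(u^*)\}.
\]
Appendix~\ref{sec:constant} shows that
\begin{equation}
\label{eq:constant}
c_*(r-\|u^*\|)^{1/2}\le\Gamma^*\le c_*(r+\|u^*\|)^{1/2},\qquad c_*=(9/500)^{1/4}.
\end{equation}

\begin{theorem}
\label{thm:bounded}
Let the above conditions hold.
\begin{enumerate}
\item If $\gamma>\Gamma^*$, then for each sufficiently small closed ball $B$ about $u^*$, $F$ is continuously differentiable near $B$ and $\mathbb D(\CN\cap B,\mathscr C\cap B)\to0$ w.p.~1.
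\item If $\gamma<\Gamma^*$, then for each $\varepsilon>0$ there is $\nu>0$ such that w.p.~1, for all large $N$, some $u_N\in\LN$ satisfies $\nu\le\|u_N-u^*\|\le\varepsilon$.
\end{enumerate}
\end{theorem}

If $F$ has no other critical point near $u^*$, then the SAA critical points near $u^*$ are therefore consistent for $\gamma>\Gamma^*$ and inconsistent for $\gamma<\Gamma^*$. A lognormal viscosity has $\gamma=0$ and falls under (b).

\begin{proof}
(a) Let $\Gamma^*<a<\gamma$. Then $\E[\eu^{a/\kappa}]<\infty$. By Lemma~\ref{lem:inviscid}(a) and the compactness of $T(\bar B_r(u^*))$, there is $\delta>0$ such that $\Lambda(T(u+b),\kappa)\le\eu^{a/\kappa}$ whenever $\|u-u^*\|\le\delta$, $\|b\|\le r$, and $\kappa\le\delta$. For $\kappa>\delta$, \eqref{eq:gradient} provides a constant bound. Hence Lemma~\ref{lem:consistency}(c) applies.

(b) Let $\gamma<a'<a<\Gamma^*$, and choose $f\in\bar B_r(u^*)$ with $\Gamma(Tf)>a$. Since $\|u^*\|<r$, multiplying $f$ by a factor slightly less than one achieves $\|f-u^*\|<r$ and preserves $\Gamma(Tf)>a$. Let $x_1<x_2$ be the extreme minimizers of $Tf$. After adding to $f$ a small positive multiple of the derivative of $(x-x_1)^2(x-x_2)^2$, we may also assume that $V^0=Tf$ is a double well. We apply Lemma~\ref{lem:step} with this $a$, $\sigma=1$, $Q=T1$, and the point $c$ with $\int_{x_1}^cp=\Gamma(V^0)$. Condition \eqref{eq:orientation} holds because $y_d>0$.

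We may assume that $\varepsilon\le\delta/3$, that $B=\bar B_\varepsilon(u^*)\subset\Uad$, and that $u^*$ is the only minimizer of $F$ on $B$. By weak compactness and Lemma~\ref{lem:consistency}(a),
\[
\mu=\inf\{F(u):\varepsilon/2\le\|u-u^*\|\le\varepsilon\}>F(u^*).
\]
Choose $t\in(0,\varepsilon/2]$ such that $F(u^*+2t)<\mu$ and $b_0=f-u^*-t$ belongs to $\bar B_r(0)$. By \eqref{eq:tilt}, there is $\nu\in(0,\varepsilon]$ with $\pm\Delta(V^0\pm tQ)\ge5\nu$. The event $\{\|b-b_0\|\le\nu,\ \kappa\le a'/\log N\}$ has probability $N^{-\gamma/a'+o(1)}$. By the Borel--Cantelli lemma, w.p.~1, for all large $N$, it occurs for some sample $(\kappa^i,b^i)$ with $i\le N$.

For $u\in B$, the potential
\[
V_u=T(u+b^i)=V^0-tQ+T(u-u^*)+T(b^i-b_0)
\]
lies within distance $\delta$ of $V^0$. We have $\Delta(V_u)\ge3\nu$ for $u=u^*+2t$, and $\Delta(V_u)\le-\nu$ for $\|u-u^*\|\le\nu$. By \eqref{eq:hoelder} and Lemma~\ref{lem:state}(e), $\lambda(V_u,\kappa^i)-\min V_u<\nu$ for all $u\in B$ once $N$ is large. By Lemma~\ref{lem:step}(b), the weakly compact set $B_N=\{u\in B:g(V_u,\kappa^i)\ge0\}$ contains $u^*+2t$ and does not meet $\bar B_\nu(u^*)$. Let $u_N$ minimize $\hat F_N$ over $B_N$. Uniform convergence and $F(u^*+2t)<\mu$ give $\nu<\|u_N-u^*\|<\varepsilon/2$ for large $N$.

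Suppose that $g(V_{u_N},\kappa^i)=0$, and let $\tau=\eu^{-a/\kappa^i}\le N^{-a/a'}$. For large $N$, Lemma~\ref{lem:step}(a) and (c) show that $u_N+\tau\in B_N$ and $\chi(u_N+\tau,\xi^i)\ge\chi(u_N,\xi^i)+\beta$. For the other samples, $\chi(u_N+\tau,\xi^l)\ge\chi(u_N,\xi^l)$ by \eqref{eq:derivative} and $y_d>0$. With \eqref{eq:split} and Lemma~\ref{lem:state}(c), we obtain
\[
\hat F_N(u_N+\tau)-\hat F_N(u_N)\le-\beta/N+O(N^{-a/a'})<0
\]
for large $N$, contradicting the choice of $u_N$. Hence $u_N$ is an interior point of $B_N$, and $u_N\in\LN$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For the steady Burgers' equation, the exponential growth of the gradient with the inverse viscosity is real. It has no effect on the consistency of SAA optimal values and global solutions, but it decides that of local solutions. When small viscosities are too frequent, the SAA problem behaves locally as if it could move only in the directions of the cone $\cK$, which depends on nothing but the sign of the target. In the setting of Theorem~\ref{thm:white}, the integrand is smooth, its directional derivatives are unbiased, and the expectation function is smooth and strongly convex. These properties therefore cannot replace the integrable Lipschitz constant assumed in \cite{Milz2023}.

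Our analysis has four limitations. First, it leaves open the tails between those in parts (a) and (b) of Theorem~\ref{thm:main}, such as $P(\kappa\le t)=\exp(-t^{-4/3})$, and the case $\gamma=\Gamma^*$ in Theorem~\ref{thm:bounded}. Second, we identify the limit set exactly only for targets that change sign and in the setting of Theorem~\ref{thm:white}. For bounded forcing we locate the threshold, but not the limit set. Third, the results are asymptotic. Since $\hat F_N\to F$ uniformly, the spurious local solutions are shallow. We do not know at which sample sizes they appear, or how often an optimization algorithm stops at one. Fourth, the proofs use the Cole--Hopf transformation in one space dimension. It would be interesting to know whether the same effect occurs in other flow control problems with a random Reynolds number.

\appendix
\section{The constant in the threshold}
\label{sec:constant}

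We show that $\sup_{\|f\|\le\rho}\Gamma(Tf)=c_*\sqrt\rho$ for $\rho>0$. This implies \eqref{eq:constant}, because $\bar B_r(u^*)$ lies between the balls about zero with radii $r\mp\|u^*\|$.

We may replace $V=Tf$ by the function that equals $V-\min V$ on $[x_1,x_2]$ and zero elsewhere. Hence the supremum is that of $\int_0^1\sqrt{V/2}$ over all nonnegative $V\in H_0^1(0,1)$ with $\|V'\|\le\rho$. Let $M=\sqrt{45}\,\rho/16$. Let $\bar V$ be symmetric about $1/2$ and given on $[0,1/2]$ by
\[
\bar V(x)=M\theta^2,\qquad x=\frac38\int_0^\theta\frac s{\sqrt{1-s}}\du s,\qquad0\le\theta\le1.
\]
Then $\bar V'=(16M/3)\sqrt{1-\theta}$ on $(0,1/2]$, and direct computation gives
\[
\|\bar V'\|^2=\frac{256}{45}M^2=\rho^2,\qquad\int_0^1\sqrt{\bar V}=\frac45\sqrt M,\qquad\frac1{2\sqrt{\bar V}}=-C\bar V''\in L^1(0,1)
\]
for a constant $C>0$. For every competitor $V$, concavity of the square root and integration by parts yield
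\[
\int_0^1\sqrt V-\int_0^1\sqrt{\bar V}\le\int_0^1\frac{V-\bar V}{2\sqrt{\bar V}}=C(\bar V',V'-\bar V')\le0.
\]
So the supremum equals $(4/5)\sqrt{M/2}=(9/500)^{1/4}\sqrt\rho$.

\end{document}
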